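# Stability of optimal control without a contraction condition: the dimension of the controls against the dimension of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the loss incurred when a discounted process with additive noise in $\mathbb R^k$ is controlled by a policy that is optimal for a wrong noise distribution. The drift is Lipschitz, and the reward is bounded, continuous and Lipschitz in the state. The usual bounds, linear in the Dudley metric, require the product of the discount factor $\alpha$ and the Lipschitz constant of the drift to be less than one. We remove this requirement for many singular distributions. It suffices that the characteristic function of the noise decays like $|t|^{-\sigma}$ and that the controls satisfy a uniform covering condition of dimension $D<2\sigma$. For the process $X_t=\lambda X_{t-1}+a_t+\xi_t$, with $\lambda>0$, noise uniform on the unit sphere and controls in the unit ball of an $m$-dimensional subspace, the linear bound holds for all rewards if and only if $m\le k-2$ or $\alpha\lambda\,\mathbb E|\xi^{(1)}|<1$. The critical case $m=k-1$ rests on a set of Besicovitch type. On the line, the threshold $2\sigma$ cannot be raised for any $\sigma\in(0,1/2)$.

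**Keywords:** stability index, Dudley metric, singular noise, Fourier decay, Besicovitch set

**MSC 2020:** 90C31, 90C40, 93E20, 42B10, 28A75

## 1 Introduction

A policy is usually computed for an approximation $\tilde G$ of the noise distribution $G$ and then applied to the process driven by $G$. The resulting loss of reward is called the *stability index*. If $\tilde G$ is empirical, one needs a bound on this index in a metric of weak convergence.

Gordienko and Ruiz de Chavez [1] proved such a bound, linear in the Dudley metric, for bounded rewards; see [2] for earlier work and [3] for Wasserstein bounds. They assume that $\alpha L_1<1$, where $\alpha$ is the discount factor and $L_1$ is a Lipschitz constant of the dynamics. This is the classical condition for a Lipschitz value function [4]. For an expanding system it excludes all discount factors close to one.

Without the condition, the value function may be only Hölder continuous. For a fixed policy, Harder and Peitz [5] obtain the exponent $\log(1/\alpha)/\log L_1$ when $\alpha L_1>1$, and show that Gaussian noise restores differentiability. Any sufficiently smooth density makes the expected continuation value Lipschitz in one step. Wang and Blanchet [6] recover Lipschitz continuity by passing to a Wasserstein robust problem. None of these arguments gives a linear bound for the original problem with singular noise, such as a step of fixed length in a random direction.

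Singular noise can still smooth over several steps, because its convolution powers may have densities. But the controller acts between the steps and can undo part of this smoothing. We therefore ask: *how many degrees of freedom must the controller have to destroy the stability that the noise provides?*

Theorem 1 shows that the contraction condition is unnecessary when a covering dimension of the controls is below the Fourier dimension of the noise. In particular, it covers finitely many bi-Lipschitz drifts with any polynomial Fourier decay. Theorem 2 gives a complete answer for spherical noise, scalar multipliers and balls of controls. With $k-2$ controls there is no restriction on the discount factor, whereas $k-1$ controls impose exactly the same restriction as $k$ controls. Theorem 3 shows that the threshold is also sharp in fractional dimensions. We know of no earlier result relating the stability index to the dimension of the action set.

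Several ideas come from elsewhere. The proof of Theorem 1 uses an inequality of Doeblin–Fortet type [7] and standard $L^2$ energy estimates [8]. Similar dimension counts occur for maximal averages over translated spheres [9]. Our exceptional set is a variant of Sawyer's construction [10]; see [11] for related null sums of sets and curves. The counterexamples use a lemma and the lacunary-series method of Alberti and Marchese [12], together with Blackwell's approachability strategy [13]. As in [6, Example 1], we choose the value function first and the reward afterwards.

## 2 Setting of the problem

We consider the process
$$X_t=h(X_{t-1},a_t)+\xi_t,\qquad t=1,2,\dots,\tag{2.1}$$
in $\mathbb R^k$. The controls $a_t$ lie in a compact metric space $A$. The vectors $\xi_t$ are independent copies of a vector $\xi$ with distribution $G$. We write $\|u\|$ for the uniform norm, $\operatorname{Lip}u$ for the Lipschitz constant, and
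$$Pu(y)=\mathbb E\,u(y+\xi).$$

**Assumption 1.** The drift $h$ is continuous, and $|h(x,a)-h(y,a)|\le L_1|x-y|$ for all $x,y,a$.

This assumption is in force throughout. A one-step reward $r$ is *admissible* if it is continuous on $\mathbb R^k\times A$ and, for some constants $b$ and $L_0$,
$$|r(x,a)|\le b,\qquad |r(x,a)-r(y,a)|\le L_0|x-y|.$$
For $\alpha\in(0,1)$, the reward of a policy $\pi$ and the value function are
$$V(x,\pi)=\mathbb E_x^\pi\sum_{t\ge1}\alpha^{t-1}r(X_{t-1},a_t),\qquad V_*(x)=\sup_\pi V(x,\pi).$$

We use standard facts of dynamic programming [14, Ch. 2]. The operator
$$Tu(x)=\max_{a\in A}\{r(x,a)+\alpha Pu(h(x,a))\}$$
is an $\alpha$-contraction on the bounded continuous functions, with fixed point $V_*$. Put
$$H(x,a)=r(x,a)+\alpha PV_*(h(x,a)),\qquad \Lambda(x,a)=V_*(x)-H(x,a)\ge0.$$
Optimal stationary policies exist. They are exactly the measurable $f$ with $\Lambda(x,f(x))=0$ for all $x$.

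The approximating process is (2.1) with an arbitrary distribution $\tilde G$ in place of $G$, and its objects carry a tilde. Let $\tilde f_*$ be any of its optimal stationary policies. The stability index and the Dudley metric are
$$\Delta(x)=V_*(x)-V(x,\tilde f_*),\qquad \mathbf d(G,\tilde G)=\sup_{\|\varphi\|+\operatorname{Lip}\varphi\le1}\Big|\int\varphi\,d(G-\tilde G)\Big|.$$

We call (2.1), with a given $\alpha$, *linearly stable* if for every admissible $r$ there is a constant $C$ such that $\sup_x\Delta(x)\le C\,\mathbf d(G,\tilde G)$ for all $\tilde G$ and all $\tilde f_*$.

The next statement is essentially contained in the proof of [1, Theorem 2].

**Proposition 2.1.** *For every $x$ we have $\Delta(x)\ge\Lambda(x,\tilde f_*(x))$. If $V_*$ is Lipschitz, then*
$$\sup_x\Delta(x)\le\frac{2\alpha}{(1-\alpha)^2}\Big[\frac b{1-\alpha}+\operatorname{Lip}V_*\Big]\mathbf d(G,\tilde G).\tag{2.2}$$

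*Proof.* We have $\Delta(x)=\Lambda(x,\tilde f_*(x))+\alpha P\Delta(h(x,\tilde f_*(x)))$ and $\Delta\ge0$. This gives the first claim.

Let $\varepsilon=\|PV_*-\tilde PV_*\|$, so that $\varepsilon\le(\|V_*\|+\operatorname{Lip}V_*)\mathbf d(G,\tilde G)$. By contraction, both $\|V_*-\tilde V_*\|$ and $\|H-\tilde H\|$ are at most $\alpha\varepsilon/(1-\alpha)$. Hence $\Lambda(x,\tilde f_*(x))\le2\alpha\varepsilon/(1-\alpha)$, and the identity for $\Delta$ yields (2.2). □

## 3 The results

Let $\hat\mu(t)=\int e^{it\cdot y}\mu(dy)$. The letter $C$ denotes constants that may change from line to line.

**Assumption 2.** There are constants $K<\infty$ and $0\le D<2\sigma$ such that:

(a) $|\hat G(t)|\le K(1+|t|)^{-\sigma}$ for all $t$;

(b) for every $y\in\mathbb R^k$ and $\varepsilon\in(0,1]$, the set $\{x:|h(x,a)-y|\le\varepsilon\text{ for some }a\in A\}$ can be covered by $K\varepsilon^{-D}$ balls of radius $\varepsilon$;

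(c) for every $x$, the set $h(x,A)$ can be covered by $K$ unit balls.

Condition (b) bounds the dimension of the set of states that can be steered to one point. Conditions (b) and (c) hold with $D=0$ if $A$ is finite and each $h(\cdot,a)$ is bi-Lipschitz. They also hold if $h(x,a)=g(x)+a$, where $g$ is bi-Lipschitz and $A\subset\mathbb R^k$ can be covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$.

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $G$ and $h$, such that for every $\alpha\in(0,1)$, every admissible $r$ and every $\tilde G$,*
$$\operatorname{Lip}V_*\le C\Big[L_0+\frac b{1-\alpha}\Big],\qquad \sup_x\Delta(x)\le\frac{C\alpha}{(1-\alpha)^2}\Big[L_0+\frac b{1-\alpha}\Big]\mathbf d(G,\tilde G).$$

*Proof.* Put $\theta=\sigma-D/2>0$ and fix an integer $n\ge1+k/\theta$. Consider (2.1) with a non-random initial state and with arbitrary controls $a_t$ that are measurable functions of $\xi_1,\dots,\xi_{t-1}$. Write $Z_t=h(X_{t-1},a_t)$. All constants below are uniform in the initial state and the controls.

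*Step 1: the state spreads out under every policy.* Say that a random vector with distribution $\mu$ has *order* $\gamma\ge0$ if
$$\int_{|t|\le R}|\hat\mu(t)|^2dt\le CR^\gamma\quad\text{for all }R\ge1.$$
For any finite, possibly vector-valued, measure $\nu$,
$$\varepsilon^k\int|\hat\nu(t)|^2e^{-\varepsilon^2|t|^2}dt=\pi^{k/2}\iint e^{-|y-y'|^2/4\varepsilon^2}\,\nu(dy)\cdot\nu(dy').\tag{3.1}$$
For $\nu=\mu$, the right side is comparable to $\sum_Q\mu(Q)^2$, where $Q$ runs over the cubes of the grid $\varepsilon\mathbb Z^k$. The lower bound uses pairs of points in the same cube. The upper bound uses $2\mu(Q)\mu(Q')\le\mu(Q)^2+\mu(Q')^2$. By dyadic summation, order $\gamma$ is therefore equivalent to
$$\sum_Q\mu(Q)^2\le C\varepsilon^{k-\gamma}\quad\text{for all }\varepsilon\le1.$$

Suppose that $X_{t-1}$ has order $\gamma$. By Assumption 2(b), for each cube $Q$ the event $Z_t\in Q$ confines $X_{t-1}$ to $C\varepsilon^{-D}$ cubes $Q'$. The Cauchy–Schwarz inequality gives
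$$\sum_Q\mathbb P(Z_t\in Q)^2\le C\varepsilon^{-D}\sum_{Q,Q'}\mathbb P(Z_t\in Q,\,X_{t-1}\in Q')^2\le C\varepsilon^{-D}\sum_{Q'}\mathbb P(X_{t-1}\in Q')^2.$$
Thus $Z_t$ has order $\gamma+D$.

Since $\xi_t$ is independent of $Z_t$, the shell $|t|\asymp2^j$ contributes at most $C2^{j(\gamma-2\theta)}$ to the Fourier integral for $X_t$. Hence $X_t$ has order $\max(\gamma-\theta,0)$. Every random vector has order $k$. Consequently, $X_{n-1}$ has order $0$ and $Z_n$ has order $D$.

*Step 2: a smoothing inequality.* We show that for every $\eta>0$ there is $C_\eta$ such that
$$\mathbb E|\nabla PU(Z_n)|\le\eta\operatorname{Lip}U+C_\eta\|U\|\tag{3.2}$$
for all smooth, bounded, Lipschitz $U$.

First let $f$ be smooth with compact support, and let $\mu$ be the distribution of $Z_n$. We can write $\mathbb E|\nabla Pf(Z_n)|=\int\nabla Pf\cdot d\nu$, where the vector measure $\nu$ has a density of length at most one with respect to $\mu$. By (3.1) and Step 1, $\int_{|t|\le R}|\hat\nu|^2\le CR^D$. Consequently,
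$$\int_{|t|>R}|\hat G|^2|\hat\nu|^2dt\le CR^{-2\theta}.$$
Apply Parseval's identity and split the integral at $|t|=R\ge1$. This gives
$$\mathbb E|\nabla Pf(Z_n)|\le CR^{1+D/2}\|f\|_{L^2}+CR^{-\theta}\|\nabla f\|_{L^2}.\tag{3.3}$$

Choose $R_0$ with $n\mathbb P(|\xi|>R_0)\le\eta/2$. By Assumptions 1 and 2(c), and induction on $t$, the event $\max_{t\le n}|\xi_t|\le R_0$ confines $X_n$ to a non-random union $Y$ of boundedly many unit balls. Take a smooth $\chi$ with values in $[0,1]$, equal to one near $Y$, with $|\nabla\chi|\le1$ and with support of volume at most $C_\eta$. Then
$$\mathbb E\big|\nabla P((1-\chi)U)(Z_n)\big|\le\mathbb E\big|\nabla((1-\chi)U)(X_n)\big|\le\tfrac\eta2(\operatorname{Lip}U+\|U\|).$$
Applying (3.3) to $f=\chi U$ with $R$ large proves (3.2).

*Step 3: iteration.* Fix $x,y$. Take the controls that are optimal from $x$ in the $n$-step problem with terminal reward $U$, regarded as functions of the noise. Apply the same controls from every point $x+s(y-x)$, $0\le s\le1$, and call the resulting vectors $X_t^s$ and $Z_t^s$. Both are Lipschitz in $s$ with constant $L_1^t|x-y|$. From $y$, these controls earn at most $T^nU(y)$. Therefore
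$$T^nU(x)-T^nU(y)\le|x-y|\Big[L_0\sum_{t<n}L_1^t+L_1^n\int_0^1\mathbb E|\nabla PU(Z_n^s)|\,ds\Big].$$
Use (3.2) with $\eta L_1^n\le1/2$ to obtain
$$\operatorname{Lip}T^nU\le\tfrac12\operatorname{Lip}U+C(L_0+\|U\|).$$
By mollification this holds for all bounded Lipschitz $U$. The iterates $T^{jn}0$ are bounded by $b/(1-\alpha)$ and converge uniformly to $V_*$. This proves the first inequality of the theorem, and (2.2) gives the second. □

We turn to the converse for the process
$$X_t=\lambda X_{t-1}+a_t+\xi_t,\qquad \lambda>0,\quad a_t\in A\subset\mathbb R^k.\tag{3.4}$$
The following property says that a small change of the control can align the noise with the gradient of a rapidly oscillating function.

**Definition 3.1.** Let $0<\kappa\le1$. A nonempty compact set $A_0\subset\mathbb R^k$ *resolves $G$ with strength $\kappa$* if, for every $\delta\in(0,1)$, there is a smooth function $w$ such that:

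(i) $|\nabla w|\le1$, and $w$ is $\ell\mathbb Z^k$-periodic for some $\ell\le\delta/\sqrt k$;

(ii) for all $y\in\mathbb R^k$, $a\in A_0$ and unit vectors $v$, there is $a'\in A_0$ with $|a'-a|\le\delta$ and $v\cdot\nabla Pw(y+a')\ge\kappa-\delta$.

**Proposition 3.1.** *Suppose that $G$ has no atoms, a subset $A_0$ of $A$ resolves $G$ with strength $\kappa$, and $\alpha\lambda\kappa\ge1$. Then for (3.4) there are an admissible reward, a state $z$, and translates $\tilde G_n\ne G$ of $G$ such that*
$$\mathbf d(G,\tilde G_n)\to0,\qquad \frac{\Delta_n(z)}{\mathbf d(G,\tilde G_n)}\to\infty.$$
*Here $\Delta_n$ is the stability index of any optimal stationary policy for $\tilde G_n$.*

*Proof.* Note that $\lambda>1$.

*Step 1: a candidate value function.* Split the positive integers into consecutive finite blocks $I_n=\{m_n,\dots,m_{n+1}-1\}$ with $M_n:=\sum_{j\in I_n}1/j\ge n$. Choose successively numbers $\delta_j\le2^{-j}$ and corresponding functions $w_j$ from Definition 3.1. Normalize $w_j(0)=0$, so that $\|w_j\|\le\delta_j$. We require
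$$\delta_{j+1}\le\delta_j/2,\qquad |\nabla w_j(x)-\nabla w_j(x')|\le2^{-j}\ \text{ if }\ |x-x'|\le3\lambda\delta_{j+1}.\tag{3.5}$$
The functions $Pw_j$ inherit these bounds. Since $G$ has no atoms, we can also require that $\rho_n=2^{n+2}\delta_{m_n}$ satisfy
$$\sup_y\mathbb P(|\xi-y|\le2\rho_n)\le2^{-n}/(M_n+1).\tag{3.6}$$
Put $S_n=\sum_{j\in I_n}w_j/j$. Then $\|S_n\|\le2\delta_{m_n}$ and $\operatorname{Lip}S_n\le M_n$.

Fix a unit vector $e$. By (ii), $e\cdot\nabla w_j\ge\kappa-\delta_j$ at some point. By periodicity, such a point lies within $\delta_j$ of any given point. Choose these points successively and let $z$ be their limit. It is within $2\delta_{j+1}$ of the $j$th point, so (3.5) gives
$$e\cdot\nabla w_j(x)\ge\kappa-2^{1-j}\quad\text{if }|x-z|\le\delta_{j+1}.\tag{3.7}$$
Define $\varepsilon_n=\delta_{m_{n+1}}/2$, $y_n=\varepsilon_ne$, $z_n=z-y_n$, and
$$\psi_n(x)=\big(S_n(z_n)-2^{-n}|x-z_n|-S_n(x)\big)^+,\qquad u=\sum_{n\ge1}(S_n+\psi_n).$$
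The series converges uniformly, so $u$ is bounded and uniformly continuous. By (3.7),
$$\psi_n(z_n)=0,\qquad \psi_n(z_n-y_n)\ge(\kappa n-3)\varepsilon_n.\tag{3.8}$$

The function $\psi_n$ is $(M_n+1)$-Lipschitz and vanishes for $|x-z_n|\ge\rho_n$. By (3.6), $P\psi_n$ is $2^{-n}$-Lipschitz at distances up to $\rho_n$, and hence at all distances. Thus $Pu-\sum_jPw_j/j$ is $1$-Lipschitz.

*Step 2: two expansions.* Given $y\ne0$, define $J\ge0$ by $\delta_{J+1}<|y|\le\delta_J$, where $\delta_0=\infty$. Given $x$, let $\chi_j=1$ if $j$ lies in a block $I_n$ with $\psi_n(x)=0$, and let $\chi_j=0$ otherwise. We claim that
$$u(x+y)-u(x)\ge y\cdot\sum_{j\le J}\frac{\chi_j\nabla w_j(x)}j-8|y|+\sum_{n:\,\psi_n(x)=0}\psi_n(x+y).\tag{3.9}$$
If $\psi_n(x)>0$, then $S_n+\psi_n$ is touched from below at $x$ by a $2^{-n}$-Lipschitz function. Such blocks contribute at least $-|y|$ in total. In the other blocks, linearization costs at most $2^{-j}|y|$ for each $j<J$, and $2|y|$ for $j=J$. The terms with $j>J$ cost at most $4\delta_{J+1}\le4|y|$. This proves (3.9).

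The same estimates show that, whenever $|c_j-c|\le2\delta_{j+1}$ for all $j$,
$$\Big|Pu(c+\lambda y)-Pu(c)-\lambda y\cdot\sum_{j\le J}\frac{\nabla Pw_j(c_j)}j\Big|\le8\lambda|y|.\tag{3.10}$$

*Step 3: the reward.* Fix $x$. Start from any $a^0\in A_0$ and $B_0=0$. By (ii), we can choose successively $a^j\in A_0$ with $|a^j-a^{j-1}|\le\delta_j$ such that $p_j=\nabla Pw_j(\lambda x+a^j)$ satisfies
$$B_{j-1}\cdot p_j\ge(\kappa-\delta_j)|B_{j-1}|,\qquad\text{where}\quad B_j=B_{j-1}+\frac{\chi_j\nabla w_j(x)-\alpha\lambda p_j}j.$$
Since $\alpha\lambda\kappa\ge1$,
$$B_{j-1}\cdot(\chi_j\nabla w_j(x)-\alpha\lambda p_j)\le\lambda2^{-j}|B_{j-1}|.$$
Also $|B_j-B_{j-1}|\le2\lambda/j$, and so $|B_{j-1}|\le2\lambda j$. Hence
$$|B_j|^2\le|B_{j-1}|^2+4\lambda^2(2^{-j}+j^{-2}),$$
which gives $|B_j|\le4\lambda$ for all $j$.

Let $a(x)=\lim a^j$ and $g_a(x')=u(x')-\alpha Pu(\lambda x'+a)$. Apply (3.9) and (3.10) with $c=\lambda x+a(x)$ and $c_j=\lambda x+a^j$. We obtain
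$$g_{a(x)}(x+y)-g_{a(x)}(x)\ge y\cdot B_J-16\lambda|y|\ge-20\lambda|y|\quad\text{for all }y.$$
Put $L_0=20\lambda$ and
$$r(x,a)=\inf_{x'}\{g_a(x')+L_0|x-x'|\}.$$
This reward is bounded and $L_0$-Lipschitz in $x$. It is continuous in $a$, uniformly in $x$, because $Pu$ is uniformly continuous. Thus it is admissible. Moreover, $r(x,a)\le g_a(x)$, with equality at $a=a(x)$. Therefore $Tu=u$, and $V_*=u$.

*Step 4: the loss.* Write $\partial^2f=f(z_n+y_n)+f(z_n-y_n)-2f(z_n)$. Adding (3.9) for $y=\pm y_n$ and using (3.8), we get $\partial^2u\ge(\kappa n-19)\varepsilon_n$. Adding (3.10) for $y=\pm y_n$, with $c_j=c$, we get
$$|\partial^2H(\cdot,a)|\le(2L_0+16\lambda)\varepsilon_n\quad\text{for every }a\in A.$$
Since $\Lambda(z_n,a)\ge0$ and $z_n+y_n=z$, it follows that
$$\Lambda(z,a)+\Lambda(z-2y_n,a)\ge(\kappa n-75\lambda)\varepsilon_n\quad\text{for every }a\in A.\tag{3.11}$$

Let $\tilde G_n$ be the distribution of $\xi+2(1-\lambda)y_n$. Then $0<\mathbf d(G,\tilde G_n)\le2\lambda\varepsilon_n$. Substitution in the optimality equation shows that $x\mapsto\tilde V_*(x+2y_n)$ is the value function for the noise $G$ and the reward $r(x+2y_n,a)$. By contraction,
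$$|\tilde H(x+2y_n,a)-H(x,a)|\le\frac{2L_0\varepsilon_n}{1-\alpha}.$$
The action $a=\tilde f_*(z)$ maximizes $\tilde H(z,\cdot)$, so $\Lambda(z-2y_n,a)\le4L_0\varepsilon_n/(1-\alpha)$. Now (3.11) and Proposition 2.1 give
$$\Delta_n(z)\ge\Big(\kappa n-75\lambda-\frac{80\lambda}{1-\alpha}\Big)\varepsilon_n.\qquad\square$$

For the next theorem, let $k\ge2$ and let $G$ be uniform on the unit sphere $\mathbb S$ of $\mathbb R^k$. Put
$$\kappa_k=\mathbb E|\xi^{(1)}|=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)},$$
where $\xi^{(1)}$ is the first coordinate of $\xi$. Thus $\kappa_2=2/\pi$ and $\kappa_3=1/2$.

For a unit vector $e$ and $0<\beta<\pi/2$, let $\mathcal K(e,\beta)=\{v:v\cdot e\ge|v|\cos\beta\}$. A set is $\mathcal K(e,\beta)$-*null* if it meets in length zero every Lipschitz curve whose derivative lies almost everywhere in this cone. We use the following published result.

**Lemma 3.1** ([12, Lemma 4.12]). *If $E$ is compact and $\mathcal K(e,\beta)$-null, then for every $\varepsilon>0$ there is a smooth $f:\mathbb R^k\to[0,\varepsilon]$ such that $0\le e\cdot\nabla f\le1$ everywhere, $e\cdot\nabla f=1$ on $E$, and the component of $\nabla f$ orthogonal to $e$ has length at most $\cot\beta$ everywhere.*

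We also need a set of centres that occupies every height but whose spheres have a very thin union.

**Lemma 3.2.** *There is a compact set $\mathcal C\subset\mathbb R^k$ such that:*

(a) *the last coordinate takes every value in $[0,1]$ on $\mathcal C$;*

(b) *$\mathcal C-\mathcal C$ has Lebesgue measure zero;*

(c) *for all $e$ and $\beta$, the set $\mathcal C+\{s\in\mathbb S:s_1\ne0,\ |s\cdot e|>\sin\beta\}$ is $\mathcal K(e,\beta)$-null.*

*Proof.* Let $\tau_0=0$, and let every rational number occur infinitely often among $\tau_1,\tau_2,\dots$. Choose increasing integers $N_p$, each dividing the next, such that
$$\sum_{q>p}|\tau_q-\tau_{q-1}|/N_q\le N_p^{-2}.$$
With braces denoting the fractional part, put
$$\phi(y)=\sum_{p\ge1}(\tau_p-\tau_{p-1})\frac{\{N_py\}}{N_p},\qquad \mathcal C=\overline{\{\phi(y)e_1+ye_k:0\le y<1\}}.$$
Property (a) is clear.

The closure of the part of this graph over $[i/N_p,(i+1)/N_p)$ is called a *piece of level $p$*. On such an interval, the first $p$ terms of $\phi$ sum to an affine function of slope $\tau_p$. Hence two points of one piece satisfy
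$$c-c'=(\tau_py+\zeta)e_1+ye_k,\qquad |y|\le N_p^{-1},\quad|\zeta|\le2N_p^{-2}.\tag{3.12}$$

If $k\ge3$, then (b) holds because $\mathcal C$ lies in a plane. If $k=2$, take a level with $\tau_p=0$. Then $\mathcal C-\mathcal C$ is covered by $N_p^2$ rectangles of area $8N_p^{-3}$. Letting $p\to\infty$ along such levels proves (b).

For (c), it suffices to treat the sets $\mathcal C+\mathbb S_0$ and $\mathcal C-\mathbb S_0$, where
$$\mathbb S_0=\{s\in\mathbb S:|s_1|\ge\varepsilon,\ s\cdot e\ge\sin\beta+\varepsilon\},\qquad\varepsilon>0.$$
The two cases are identical, and we consider the first. There is $b_0>0$ such that $v\cdot s\ge b_0|v|$ for all $v\in\mathcal K(e,\beta)$ and $s\in\mathbb S_0$.

Fix a curve with derivative in the cone. Let $x=c+s$ and $x'=c'+s'$ lie on it, with $c,c'\in\mathcal C$ and $s,s'\in\mathbb S_0$. One of the vectors $\pm(x-x')$ lies in the cone, and $(s-s')\cdot(s+s')=0$. Therefore
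$$2b_0|x-x'|\le|(c-c')\cdot(s+s')|.\tag{3.13}$$

Take a level $p$ with $\tau_p=0$, put $\rho=1/N_p$, and fix a piece of this level. Its diameter is at most $3\rho$. By (3.13), the vectors $s$ that occur together with a point $c$ of this piece form a set of diameter at most $C\rho$. If this set is nonempty, fix an element $s^*$ of it. Choose a level $q>p$ with $|\tau_q+s_k^*/s_1^*|\le\rho$, and put $\rho'=1/N_q$.

For $c,c'$ in one subpiece of level $q$, formula (3.12) gives
$$|c-c'|\le C\rho',\qquad|(c-c')\cdot s^*|\le3\rho\rho'.$$
By (3.13), the corresponding points of the curve form a set of diameter at most $C\rho\rho'$. There are $\rho/\rho'$ subpieces in our piece and $1/\rho$ pieces in all. So the intersection of the curve with $\mathcal C+\mathbb S_0$ is covered by sets whose diameters sum to at most $C\rho$. The constant does not depend on $p$. Letting $p\to\infty$ proves (c). □

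**Theorem 2.** *Let $G$ be uniform on $\mathbb S$, and let $A$ be the unit ball of an $m$-dimensional subspace of $\mathbb R^k$, where $1\le m\le k$ and $k\ge2$. The process (3.4) is linearly stable if and only if*
$$m\le k-2\qquad\text{or}\qquad\alpha\lambda\kappa_k<1.$$
*In all other cases, the conclusion of Proposition 3.1 holds.*

*Proof.* *Sufficiency.* Assumption 2(a) holds with $\sigma=(k-1)/2$; see [8]. If $m\le k-2$, apply Theorem 1 with $D=m$.

For any $m$, split a unit vector $v$ into the normal part $(v\cdot\xi)\xi$ and the tangential part. Integration by parts on $\mathbb S$ gives, for smooth $U$,
$$v\cdot\nabla PU(y)=\mathbb E\big[(v\cdot\xi)\big(\xi\cdot\nabla U(y+\xi)+(k-1)U(y+\xi)\big)\big].$$
After mollification, it follows that for all bounded Lipschitz $U$,
$$\operatorname{Lip}TU\le L_0+\alpha\lambda\kappa_k\big(\operatorname{Lip}U+(k-1)\|U\|\big).$$
If $\alpha\lambda\kappa_k<1$, value iteration shows that $V_*$ is Lipschitz, and (2.2) applies.

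*Necessity.* After a rotation, $A$ contains the unit ball $A_0$ of the hyperplane $\{x_k=0\}$. By Proposition 3.1, it suffices to show that $A_0$ resolves $G$ with strength $\kappa_k$.

Fix $\delta\in(0,1)$, and put $\ell=\delta/\sqrt k$ and $\mathcal L=\ell\mathbb Z^k$. Let $\mathcal W$ be the convex set of smooth $\mathcal L$-periodic functions with $|\nabla w|\le1$. Let $v_1,\dots,v_M$ be a $\delta/2$-net in $\mathbb S$.

The set $N=\mathcal C-\mathcal C+\mathcal L$ is Lebesgue null. By Fubini's theorem, we can choose $t_1,\dots,t_M\in\mathbb R^k$ such that
$$t_i-t_{i'}\notin N,\qquad\mathbb P(2\xi+t_i-t_{i'}\in N)=0\qquad(i\ne i').\tag{3.14}$$
We will find $w\in\mathcal W$ such that
$$v_i\cdot\nabla Pw(c+t_i)>\kappa_k-\delta/2\quad\text{for all }i\text{ and all }c\in\mathcal C.\tag{3.15}$$

This is enough. For $a\in A_0$, the points of $A_0$ within $\delta$ of $a$ include a $(k-1)$-dimensional cube of side $\ell$ with edges parallel to the axes. By Lemma 3.2(a), for every $y$ and $i$ one of these points $a'$ satisfies $y+a'\in\mathcal C+t_i+\mathcal L$. Thus (3.15) implies Definition 3.1(ii).

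Apply the Hahn–Banach separation theorem in the space of continuous functions on $\{1,\dots,M\}\times\mathcal C$. It shows that (3.15) follows once we prove, for every probability measure $\mu$ on this set, that
$$\sup_{w\in\mathcal W}\mathbb E\,[v_i\cdot\nabla w(X)]\ge\kappa_k.\tag{3.16}$$
Here $X=c+t_i+s$, and $\omega=(i,c,s)$ has distribution $\mu\otimes G$.

Put $q(\omega)=\operatorname{sign}(v_i\cdot s)\,s$, so that $\mathbb E[v_i\cdot q]=\kappa_k$. We first show that, outside a null set, $X$ modulo $\mathcal L$ determines $q$. Discard the null events $s_1=0$ and $v_i\cdot s=0$. Suppose that
$$c+t_i+s-(c'+t_{i'}+s')\in\mathcal L,\qquad s_1'\ne0.\tag{3.17}$$

If $s'\ne\pm s$, there is a pair $(e,\beta)$ in a fixed countable dense family such that $|s\cdot e|<\sin\beta<|s'\cdot e|$. By Lemma 3.2(c), the vector $s$ then lies in a $\mathcal K(e,\beta)$-null set that depends only on $i,c,e,\beta$. In the zone $|s\cdot e|<\sin\beta$, the meridians from $-e$ to $e$ have derivative in $\mathcal K(e,\beta)$. Integrating over the meridians shows that these $s$ form a $G$-null set. The exceptional sets are Borel, since the sets in Lemma 3.2(c) are $\sigma$-compact. We discard all these $\omega$, and also the null events in (3.14).

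On the remaining set $\Omega_0$, relation (3.17) forces $s'=\pm s$. Then (3.14) forces $i'=i$. Hence $q(\omega')=q(\omega)$, as claimed.

Fix $\eta\in(0,1/2)$ and define $\beta$ by $\cot\beta=2\eta$. Partition $\mathbb S$ into finitely many Borel sets $\mathbb S_l$ of diameter at most $\eta$, and choose $e^l\in\mathbb S_l$. If $q\in\mathbb S_l$, then $|s\cdot e^l|\ge1-\eta^2/2>\sin\beta$.

Choose a fundamental cube $Q$ of $\mathcal L$ such that the representative $\bar X\in Q$ of $X$ is almost surely an interior point. Take compact sets
$$\Omega_l\subset\Omega_0\cap\{q\in\mathbb S_l,\ \bar X\in\operatorname{int}Q\}$$
of total probability at least $1-\eta$. The sets $E_l=\bar X(\Omega_l)$ are compact. They are pairwise disjoint by the preceding claim. Each $E_l$ is $\mathcal K(e^l,\beta)$-null by Lemma 3.2(c).

Take smooth cutoffs $\chi_l$ with values in $[0,1]$, equal to one near $E_l$, and with disjoint supports inside $\operatorname{int}Q$. Take $f_l$ from Lemma 3.1, with $\varepsilon$ so small that $|f_l\nabla\chi_l|\le\eta$. The periodic extension $w$ of $(1+3\eta)^{-1}\sum_l\chi_lf_l$ belongs to $\mathcal W$. It satisfies $|\nabla w(X)-q|\le6\eta$ on every $\Omega_l$. Hence
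$$\mathbb E[v_i\cdot\nabla w(X)]\ge\kappa_k-8\eta.$$
Letting $\eta\to0$ proves (3.16). □

Finally, we consider fractal noise on the line.

**Theorem 3.** *Let $G$ be a distribution on $\mathbb R$ without atoms, whose support is compact and has lower box dimension less than $D$, where $D\le1$. There is a compact set $A\subset\mathbb R$, covered by $O(\varepsilon^{-D})$ intervals of length $\varepsilon$, such that (3.4) is linearly stable if and only if $\alpha\lambda<1$.*

*Proof.* If $\alpha\lambda<1$, then $\operatorname{Lip}V_*\le L_0/(1-\alpha\lambda)$ for any $A$, and (2.2) applies. For the converse, we construct a set $A$ that resolves $G$ with strength one.

Let $E$ be the support of $G$. Choose $0<d_0<d_1<D$ and a sequence $\rho_p\downarrow0$ such that $E$ is covered by $\rho_p^{-d_0}$ intervals of length $\rho_p$. Put $N_p=\lceil\rho_p^{-d_1}\rceil$ and $\ell_p=N_p\rho_p$. After passing to a subsequence, we may assume that
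$$\ell_{p+1}\le\rho_p/2,\qquad N_1\cdots N_{p-1}\le\ell_p^{\,d_1-D}.$$
Define
$$A=\Big\{\sum_pi_p\rho_p:\ i_p\in\{0,\dots,N_p-1\}\Big\}.$$
For $2\ell_{p+1}\le\varepsilon<2\ell_p$, this set is covered by
$$CN_1\cdots N_{p-1}\min(N_p,\ell_p/\varepsilon)\le C\varepsilon^{d_1-D}\varepsilon^{-d_1}=C\varepsilon^{-D}$$
intervals of length $\varepsilon$.

Given $\delta$, take $p$ large and write $\rho=\rho_p$ and $\ell=\ell_p\le\delta$. Put $E_j=E+[-j\rho,j\rho]+\ell\mathbb Z$. The set $E_3$ occupies a fraction at most $7\rho^{d_1-d_0}$ of each period. By averaging over a period, there is $t$ with
$$\mathbb P(\xi+t\in E_3)+\mathbb P(\xi-t\in E_3)\le14\rho^{d_1-d_0}\le\delta.$$

Take a smooth $\ell$-periodic $\varphi$ with values in $[0,1]$, equal to one on $E_1$ and to zero outside $E_2$. Define $w$ by $w'=\varphi-\varphi(\cdot-t)$. Then $w$ is $\ell$-periodic and $|w'|\le1$. Moreover, $(Pw)'\ge1-\delta$ within distance $\rho$ of $0$, and $(Pw)'\le-1+\delta$ within distance $\rho$ of $t$.

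Changing the digit $i_p$ moves $a\in A$ by less than $\delta$. It can bring $y+a$ within $\rho$ of any prescribed point modulo $\ell$. Thus Definition 3.1 holds with $\kappa=1$, and Proposition 3.1 completes the proof. □

**Remark 3.1.** The rewards constructed in Proposition 3.1 are continuous in the action, as required in [1], but we do not claim that they are Lipschitz in it. The proposition excludes a linear bound and does not determine the best nonlinear one. Assumption 2 is a sufficient condition. We do not give an exact criterion for an arbitrary pair $(G,A)$.

## 4 Examples

**Example 1** (*Cantor noise and finitely many actions*). Let $\xi=\sum_{j\ge1}\pm\beta^j$, with independent fair signs and $0<\beta<1/2$. Its distribution is singular. By the Erdős–Kahane theorem [15], its characteristic function decays polynomially for all $\beta$ outside a set of Hausdorff dimension zero. For these $\beta$, Theorem 1 applies with $D=0$ to
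$$X_t=\lambda(a_t)X_{t-1}+\varphi(a_t)+\xi_t,$$
where $A$ is finite and every $\lambda(a)$ is nonzero. The process is linearly stable for every discount factor, however large the multipliers are.

The approximation $\tilde G$ may be an empirical distribution. The resulting bound has the same order in the sample size as the one obtained in [1] under the contraction condition.

**Example 2** (*One control and a random direction*). Consider
$$X_t=2X_{t-1}+a_te_1+\xi_t,\qquad a_t\in[-1,1],$$
with $\xi_t$ uniform on the unit sphere. The condition of [1] is $\alpha<1/2$. By Theorem 2, in the plane this process is linearly stable exactly when $\alpha<\pi/4$. By Theorem 1, restricting $a_t$ to any finite set, or to any compact set of upper box dimension less than one, gives linear stability for every $\alpha<1$.

If the multiplier $2$ is replaced by any $\lambda>0$, the corresponding process in $\mathbb R^3$ is linearly stable for every $\alpha<1$. With two controls filling a unit disc, it is linearly stable exactly when $\alpha\lambda<2$.

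**Example 3** (*Sharpness of the threshold $2\sigma$*). Fix $0<s<1$. Let $G$ be the image, under a typical Brownian path, of the natural measure on a self-similar Cantor set of dimension $s/2$. By Kahane's theorem [16, Ch. 17], $G$ satisfies Assumption 2(a) for every $\sigma<s/2$. In particular, it has no atoms. Since the path is Hölder continuous of every order below $1/2$, the support of $G$ has upper box dimension at most $s$.

By Theorem 1, every compact action set of upper box dimension less than $s$ makes (3.4) linearly stable for all $\alpha$ and $\lambda$. By Theorem 3, for every $D\in(s,1]$ some action set of upper box dimension at most $D$ makes it linearly stable only when $\alpha\lambda<1$. Given $0<2\sigma<D\le1$, we may take $s\in(2\sigma,D)$. Hence, for $\sigma<1/2$, the number $2\sigma$ in Assumption 2 cannot be replaced by a larger one. Example 2 shows that equality $D=2\sigma$ cannot be allowed in general either.
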